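\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Nin}{N^{-}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\QNNT}{\textnormal{2-\textsc{QNNT}}}
\newcommand{\Wone}{\ensuremath{\mathrm{W[1]}}}
\newcommand{\XP}{\ensuremath{\mathrm{XP}}}
\newcommand{\XNLP}{\ensuremath{\mathrm{XNLP}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\problembox}[3]{\par\medskip\noindent
  \parbox{\linewidth}{\textsc{#1}\\[2pt]
  \textit{Instance:} #2\\[1pt]\textit{Question:} #3}\par\medskip}

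\title{A Sharp Threshold for Binary Quantized\\
Neural Network Training in Fixed Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of choosing weights and biases from $\{0,1\}$ so that a
given architecture with $\alpha$ inputs and $\omega$ outputs fits a training
set. Jiang, Gao, and Cai showed that it is \Wone-hard parameterized by
$\alpha+\omega$ and asked whether it is polynomial for all fixed dimensions. We
prove that it is NP-complete already with four inputs, fourteen outputs, and six
examples, and also with twelve inputs and one output. Four inputs is the exact
threshold. With three inputs, every realizable behavior has a realization on
$O(\omega)$ input--output paths, so training takes time $|I|^{O(\omega)}$ and
lies in \XNLP. The exponent is nearly optimal: with only two inputs and two
examples, and with or without biases, training is \Wone-hard parameterized by
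$\omega$, and the Exponential Time Hypothesis excludes time
$f(\omega)|I|^{o(\omega/\log\omega)}$. Together these results decide, for each
fixed number of inputs, whether training is fixed-parameter tractable in
$\omega$ and whether it is polynomial for every fixed $\omega$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Can a network with a constant number of inputs and outputs be NP-hard to train
when all its weights, biases, and activations are bits? In the binary training
problem \QNNT{} of \citet{ganian}, we are given a layered architecture and a
list of examples, and we must choose parameters from $\{0,1\}$ that misclassify
few examples. If the input dimension $\alpha$ and the output dimension $\omega$
are fixed, there are only constantly many functions that the whole network could
compute. Any hard instance must then be encoded in the architecture, and
constantly many output bits must certify all of its constraints.

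This is hard to arrange, because a neuron may always ignore all but one of its
in-neighbors. A gadget meant to combine many checks can be retrained to copy a
single convenient one. We therefore ask:
\begin{quote}
\itshape
Can constantly many outputs enforce arbitrarily many constraints inside a
trainable architecture, and if so, how many inputs does this take?
\end{quote}

Earlier work leaves this open. The NP-hardness results of \citet{ganian} fix one
dimension, $\omega=1$ or $\alpha=2$, and let the other grow. The main theorem of
\citet{jiang} is that \QNNT{} is \Wone-hard parameterized by $\alpha+\omega$,
with or without biases; in their reduction both dimensions grow with the
parameter. To our knowledge this is the strongest lower bound known for this
parameterization. They also give algorithms that are polynomial in fixed
dimensions for chain-ordered data, for bias-free networks, and for $\alpha\le2$.
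They ask whether the general problem is in \XP{} or is NP-hard for some fixed
$(\alpha,\omega)$, whether three inputs are polynomial for every fixed $\omega$,
and whether two inputs are \Wone-hard parameterized by $\omega$. We answer these
three questions.

Our main result strengthens \Wone-hardness to NP-hardness at constant values of
the parameter. \QNNT{} is NP-complete for $(\alpha,\omega)=(4,14)$ and for
$(\alpha,\omega)=(12,1)$ (Theorem~\ref{thm:main}). The reduction builds a
\emph{ladder} in which six signals are repeatedly split and reassembled.
Reassembling one signal requires passing a check, and the outcome of the check
can only be delivered through neurons used by two other signals. This damages
those signals, so they must be reassembled in turn. Once the process has
started, no choice of parameters can stop it.

With three inputs no such mechanism exists. We show that every realizable vector
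of output functions is realized on at most $126\omega$ input--output paths
(Theorem~\ref{thm:witness}), which yields an $|I|^{O(\omega)}$-time algorithm
for arbitrary data and error bounds (Theorem~\ref{thm:alg}). The proof assigns
prices to the requirements that neurons place on their parents, in such a way
that the total price never grows as we move towards the inputs.

Finally, the \Wone-hardness of \citet{jiang} does not need a growing input
dimension. It holds with two inputs and two examples, again with or without
biases, and the same reduction gives an almost matching lower bound on the
exponent of our algorithm (Theorem~\ref{thm:two}). Table~\ref{tab:landscape}
shows the resulting classification.

\begin{table}[t]
\caption{\QNNT{} with a fixed number of inputs, parameterized by $\omega$. All
hardness results concern exact fitting. The algorithms allow any data and any
error bound.}
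\label{tab:landscape}
\medskip
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Inputs & \citet{jiang} & This paper\\
\midrule
$\alpha=1$ & in P & ---\\
$\alpha=2$ & in \XNLP; \Wone-hardness open & \Wone-hard (\ref{thm:two})\\
$\alpha=3$ & open & \Wone-hard (\ref{thm:two}) and in \XNLP{} (\ref{thm:alg})\\
$\alpha\ge4$ & open & NP-complete for every fixed $\omega\ge14$ (\ref{thm:main})\\
$\alpha\ge12$ & open & NP-complete for every fixed $\omega\ge1$ (\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
For real-valued two-layer networks, \citet{froese} prove NP-hardness in input
dimension two. There the data can encode an instance, which is impossible with
six binary examples. Our basic tool, following a pair of inputs backwards
through a monotone circuit, is the argument of \citet{kw}; the onset inheritance
of \citet{jiang} is its special case for comparable inputs. The plan of deriving
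algorithms from witnesses with few paths is taken from \citet{jiang}, who obtain
$2\omega$ paths for two inputs, and the layer-by-layer search goes back to
\citet{fhw}. \citet{jiang} also show that an aggregation \emph{tree} cannot
enforce many independent checks. The ladder escapes this obstruction because its
neurons are shared. Our two-input reduction adapts the two-rail selection gadget
used for disjoint paths by \citet{slivkins} and \citet{amiri}. The additional
difficulty is that paths carrying the same function may merge, and two inputs
offer only a few functions.

\section{Model and Preliminaries}
\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, $e_i$ for the $i$th unit vector, and $\Nin(v)$ for
the set of in-neighbors of $v$.

\paragraph{Architectures and networks.}
An \emph{architecture} is a DAG $G$ with layers $V_0,\dots,V_L$, $L\ge1$, whose
arcs lead from each layer to the next. Its sources are exactly the \emph{inputs}
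$s_1,\dots,s_\alpha$, which form $V_0$, and its sinks are exactly the
\emph{outputs} $t_1,\dots,t_\omega$, which form $V_L$. A \emph{network} on $G$
gives each arc a weight in $\{0,1\}$ and each non-input vertex $v$ a bias
$b(v)\in\{0,1\}$. An arc $uv$ of weight one is \emph{selected}, and then $u$ is a
\emph{parent} of $v$. Every vertex computes a function
$f_v:\{0,1\}^\alpha\to\{0,1\}$. We have $f_{s_i}(x)=x_i$, and for any other
vertex,
\[
f_v(x)=1\iff\text{at least $1+b(v)$ parents $u$ of $v$ have $f_u(x)=1$.}
\]
We call $v$ \emph{active} on $x$ if $f_v(x)=1$. By induction, each $f_v$ is
monotone and vanishes at $\zero$. A network errs on an example $(x,y)$ if
$(f_{t_1}(x),\dots,f_{t_\omega}(x))\ne y$, and it \emph{fits} a training set if
it errs on none of its examples.

\problembox{Binary Quantized Neural Network Training (\QNNT)}
{an architecture $G$, a multiset $\calD$ of examples from
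$\{0,1\}^\alpha\times\{0,1\}^\omega$, and an integer $\ell\ge0$.}
{Does some network on $G$ err on at most $\ell$ examples of $\calD$?}

The problem is in NP. Its \emph{bias-free} variant requires $b\equiv0$. We denote
the size of an instance by $|I|$.

A vertex \emph{separates} an ordered pair $(x,x')$ if it is active on $x$ and
inactive on $x'$.

\begin{lemma}[Separation is inherited]
\label{lem:sep}
If a non-input vertex separates $(x,x')$, then so does one of its parents.
\end{lemma}

\begin{proof}
More of its parents are active on $x$ than on $x'$.
\end{proof}

\paragraph{Pinned DAGs.}
Our reductions are easier to describe without layers. A \emph{pinned DAG} is a
DAG $K$ with sources $s_1,\dots,s_\alpha$ and a list of $\omega$ non-source
vertices, the \emph{pins}, such that every vertex reaches a pin. Pins may be
repeated and may have out-arcs. Networks on $K$ are defined as above, with the
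pins as outputs. A training set is \emph{proper} if every label coordinate is $1$
in some example. The following routine lemma, a variant of the normalization of
\citet{jiang}, is proved in Appendix~\ref{app:reduction}.

\begin{lemma}[Layering]
\label{lem:layer}
From a pinned DAG $K$ one can compute in polynomial time an architecture $G$ of
the same dimensions such that a proper training set can be fitted on $G$ if and
only if it can be fitted on $K$. The same holds for bias-free networks.
\end{lemma}

Either dimension of a pinned DAG can be \emph{padded} without changing the
answer: repeat a pin, or add a source that has an arc to a pin and is $0$ in
every example.

\paragraph{Parameterized complexity.}
See \citet{cygan} for \Wone{} and the Exponential Time Hypothesis (ETH). For a
parameter $\kappa$, the class \XP{} consists of the problems solvable in time
$|I|^{f(\kappa)}$ with $f$ computable. Its subclass \XNLP{} consists of those
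solvable nondeterministically in time $f(\kappa)|I|^{O(1)}$ and space
$f(\kappa)\log|I|$ \citep{xnlp}. A problem that is NP-hard at a fixed parameter
value is \emph{para-NP-hard}.

\section{Four Inputs: Fixed Dimensions Are Hard}
\label{sec:four}

\begin{theorem}[Main hardness theorem]
\label{thm:main}
\QNNT{} with $\ell=0$ is NP-complete
\begin{enumerate}[label=(\alph*),nosep]
\item for every fixed $\alpha\ge4$ and $\omega\ge14$, even with six examples;
\item for every fixed $\alpha\ge12$ and $\omega\ge1$.
\end{enumerate}
In particular, \QNNT{} parameterized by $\alpha+\omega$ is para-NP-hard, and it
is not in \XP{} unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

We start from the following NP-complete problem \citep[Problem SP4]{gj}.

\problembox{Set Splitting}
{nonempty finite sets $S_0,\dots,S_{m-1}$ with union $X$.}
{Can $X$ be colored with $0$ and $1$ so that every $S_j$ contains both colors?}

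\subsection{The Ladder}

The training inputs are the six vectors of $\{0,1\}^4$ with exactly two ones. We
identify them, in any order, with the residues of $\Z_6$. An integer that denotes
an example is read modulo $6$; indices of vertices are ordinary integers. The
\emph{profile} of a vertex is the set of examples on which it is active. For an
integer $i$, define the subsets
\[
E_i=\{i,i+2,i+4\},\qquad U_i=\{i,i+3,i+5\},\qquad
O_i=U_i\cup\{i+1\},\qquad A_i=U_i\setminus\{i\}
\]
of $\Z_6$. Thus $E_i$ is the parity class of $i$. We need three identities:
\begin{equation}
\label{eq:ident}
O_i=U_i\cup E_{i+1},\qquad A_i=U_i\cap O_{i+4},\qquad
U_{i+6}=U_i=\Maj(O_i,A_i,A_{i+1}),
\end{equation}
where $\Maj$ collects the elements lying in at least two of the three sets. They
can be read off the following table.
\[
\begin{array}{l|cccccc}
 & i & i+1 & i+2 & i+3 & i+4 & i+5\\ \hline
U_i     &1&0&0&1&0&1\\
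E_{i+1} &0&1&0&1&0&1\\
O_i     &1&1&0&1&0&1\\
O_{i+4} &0&1&0&1&1&1\\
A_i     &0&0&0&1&0&1\\
A_{i+1} &1&0&0&0&1&0
\end{array}
\]

\begin{definition}[Ladder]
\label{def:ladder}
Given a \textsc{Set Splitting} instance, put $T=2m$ and build a pinned DAG with
four inputs in the following order.
\begin{enumerate}[leftmargin=*]
\item For each example, add a \emph{detector} whose in-neighbors are the two
inputs that are $1$ in that example. Add vertices $g_0,g_1,u_0,\dots,u_5$, each
having all six detectors as in-neighbors.
\item For each $z\in X$, add $y_z$ with $\Nin(y_z)=\{g_0,g_1\}$.
\item For $0\le i\le4$, add $o_i$ with $\Nin(o_i)=\{u_i,g_0,g_1\}$. Add $a_0$
with $\Nin(a_0)=\{u_0,o_4\}$.
\item For $i=0,1,\dots,T-1$ in turn, add three vertices with
\begin{align*}
\Nin(o_{i+5})&=\{u_{i+5}\}\cup\{y_z:z\in S_{\lfloor i/2\rfloor}\},\\
\Nin(a_{i+1})&=\{u_{i+1},o_{i+5}\},\\
\Nin(u_{i+6})&=\{o_i,a_i,a_{i+1}\}.
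\end{align*}
\end{enumerate}
There are fourteen pins. The labels of the six examples prescribe the profiles
\[
g_0:E_0,\qquad g_1:E_1,\qquad a_0:A_0,\qquad o_i:O_i\ \ (0\le i\le4),\qquad
u_i:U_i\ \ (T\le i\le T+5).
\]
\end{definition}

Each vertex is created after its in-neighbors, so the graph is acyclic. Every
vertex that is not a pin has an out-arc, so every vertex reaches a pin. The
training set is proper.

\begin{lemma}[Completeness]
\label{lem:complete}
If the sets can be split, some network on the ladder fits the data.
\end{lemma}

\begin{proof}
Let each detector compute the conjunction of its two inputs, so that its profile
is a singleton. Taking disjunctions of detectors, give $g_0,g_1$ the profiles
$E_0,E_1$ and give $u_0,\dots,u_5$ the profiles $U_0,\dots,U_5$. Let $y_z$ copy
$g_c$, where $c$ is the color of $z$. As every set contains both colors, every
$o_i$ has an in-neighbor with profile $E_{i+1}$. Let $o_i$ be the disjunction of
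this vertex and $u_i$. Give each $a_i$ and each $u_{i+6}$ bias $1$ and select all
their in-arcs. By \eqref{eq:ident} and induction along the construction, the
profiles of $u_i,o_i,a_i$ are $U_i,O_i,A_i$ for all $i$.
\end{proof}

\subsection{No Check Can Be Skipped}

Now fix any network on the ladder that fits the data. We make two passes over
it. The first runs backwards and shows that the vertices $u_i$ are close to their
intended profiles. The second runs forwards and shows that every step consults
its set.

Call $g_0$, $g_1$, and the $y_z$ \emph{parity vertices}. Because $g_0$ and $g_1$
are pinned, the profile of a parity vertex is a union of parity classes. Call
$u_i$ \emph{good} if it is active on $i$ and $i+3$ and inactive on $i+1$ and
$i+4$. In other words, it is active on the examples congruent to $i$ modulo $3$
and inactive on those congruent to $i+1$.

\begin{lemma}[Backward pass]
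\label{lem:back}
All of $u_0,\dots,u_{T+5}$ are good.
\end{lemma}

\begin{proof}
The last six are good because they are pinned. Let $0\le i<T$ and assume that
$u_j$ is good for all $j>i$. Let $(p,q)$ be either of the pairs $(i,i+4)$ and
$(i+3,i+1)$. In both cases
\[
p\equiv q\pmod2,\qquad p\equiv i\pmod3,\qquad q\equiv i+1\pmod3.
\]
The good vertex $u_{i+6}$ separates $(p,q)$. Apply Lemma~\ref{lem:sep}
repeatedly. After passing through some of $o_i,a_i,a_{i+1},o_{i+4},o_{i+5}$, we
arrive at a vertex that separates $(p,q)$ and is either a parity vertex or one of
\[
u_i,\quad u_{i+1},\quad u_{i+4},\quad u_{i+5}.
\]
A parity vertex takes the same value on $p$ and $q$. The good vertices $u_{i+1}$
and $u_{i+4}$ are active on $q$, and the good vertex $u_{i+5}$ is inactive on
$p$. Hence $u_i$ separates $(p,q)$. As this holds for both pairs, $u_i$ is good.
\end{proof}

The backward pass traced only pairs of equal parity. However, a good vertex
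$u_i$ also separates $(i,i+1)$, and this pair must be inherited from somewhere
too.

\begin{lemma}[Forward pass]
\label{lem:forward}
For $0\le i<T$, the pair $(i,i+1)$ is separated by $a_{i+1}$, by $o_{i+5}$, and
by some $y_z$ with $z\in S_{\lfloor i/2\rfloor}$.
\end{lemma}

\begin{proof}
Assume the statement for all smaller indices. We first observe two facts.
\begin{itemize}[leftmargin=*]
\item \emph{$a_i$ is inactive on $i$.} For $i=0$ this is pinned. For $i\ge1$,
the statement for $i-1$ says that $a_i$ separates $(i-1,i)$.
\item \emph{$o_i$ is active on $i+1$.} For $i\le4$ this is pinned. For $i\ge5$,
the statement for $i-5$ says that $o_i$ separates $(i-5,i-4)$, and
$i-5\equiv i+1\pmod6$.
\end{itemize}
So neither $a_i$ nor $o_i$ separates $(i,i+1)$. The good vertex $u_{i+6}$ does,
and by Lemma~\ref{lem:sep} so does its remaining in-neighbor $a_{i+1}$. The good
vertex $u_{i+1}$ is active on $i+1$, so the other in-neighbor $o_{i+5}$ of
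$a_{i+1}$ separates the pair. Finally, the good vertex $u_{i+5}$ is inactive on
$i$, so one of the in-neighbors $y_z$ of $o_{i+5}$ separates it.
\end{proof}

\subsection{NP-Hardness}

For part (b) we trade outputs for inputs by attaching a multiplexer.
Appendix~\ref{app:reduction} shows that the multiplexer cannot be trained in an
unintended way.

\begin{lemma}[Trading outputs for inputs]
\label{lem:mux}
Fitting proper data on pinned DAGs with $\alpha$ inputs and $k\omega$ pins
reduces in polynomial time to the same problem with $\alpha+k$ inputs and
$\omega$ pins.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ladder is computable in polynomial time, and by Lemma~\ref{lem:complete} it
can be fitted if the sets can be split. Conversely, take a fitting network. A
parity vertex that separates $(i,i+1)$ has profile exactly $E_i$. By
Lemma~\ref{lem:forward} for $i=2j$ and $i=2j+1$, each $S_j$ contains elements
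$z,z'$ such that $y_z$ has profile $E_0$ and $y_{z'}$ has profile $E_1$. Color
$z$ with $0$ if $y_z$ has profile $E_0$ and with $1$ otherwise. This splits every
set.

Thus fitting is NP-hard on pinned DAGs of dimensions $(4,14)$ with six examples.
Padding and Lemma~\ref{lem:layer} give (a). For (b), pad to dimensions $(4,16)$
and apply Lemma~\ref{lem:mux} twice with $k=4$. This gives $(8,4)$ and then
$(12,1)$. Finish again by padding and Lemma~\ref{lem:layer}.
\end{proof}

\section{Three Inputs: Few Paths Suffice}
\label{sec:three}

We next show that the number four in Theorem~\ref{thm:main} cannot be lowered
for any fixed $\omega$, unless $\mathrm{P}=\mathrm{NP}$.

With two inputs, every new function can be generated directly from copies of the
variables \citep{jiang}. With three inputs, functions can generate each other
cyclically, so there is no such normal form. Instead we record how much
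freedom each neuron leaves to its parents.

\subsection{Requirements and Their Prices}

Throughout, $\{i,j,k\}=\{1,2,3\}$. There are eighteen nonzero monotone functions
of three variables that vanish at $\zero$. They are the variables $x_i$, the
majority $M$, the functions $\bot=x_1\land x_2\land x_3$ and
$\top=x_1\lor x_2\lor x_3$, and
\[
c_i=x_j\land x_k,\qquad d_i=x_j\lor x_k,\qquad
x_i^-=x_i\land d_i=c_j\lor c_k,\qquad x_i^+=x_i\lor c_i=d_j\land d_k.
\]
We order them pointwise and write $[f,f']$ for the set of those between $f$ and
$f'$. A \emph{ticket for $f$} is an interval that contains $f$ and is listed for
$f$ in Table~\ref{tab:prices}. It represents permission to replace $f$ by any
member of the interval.

\begin{table}[ht]
\caption{Tickets and their prices. In the second column, $i\ne k$ are arbitrary
subject to the interval containing $f$.}
\label{tab:prices}
\medskip
\centering\small
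\begin{tabular}{@{}lll@{}}
\toprule
Function $f$ & Tickets & Prices\\
\midrule
a variable & $\{f\}$ & $1$\\
of type $c$ or $x^-$ & $[c_k,x_i]$,\ \ $[c_k,d_i]$,\ \ $[c_k,M]$ & $10,\ 12,\ 13$\\
of type $d$ or $x^+$ & $[x_i,d_k]$,\ \ $[c_i,d_k]$,\ \ $[M,d_k]$ & $10,\ 12,\ 13$\\
of type $c$ & $[c_k,x_i^-]$ & $11$\\
of type $d$ & $[x_i^+,d_k]$ & $11$\\
$M$ & $[x_i^-,d_i]$,\ \ $[c_i,x_i^+]$ & $21,\ 21$\\
$M$, or of type $c$, $d$, $x^-$, $x^+$ & $\{f\}$ & $42$\\
$\bot$ or $\top$ & $\{f\}$ & $126$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{gate} is a vertex with at least two parents. The prices are chosen so
that a gate either has a superfluous parent or can pass on its requirements at no
extra cost.

\begin{lemma}[Prices do not increase]
\label{lem:price}
Let $v$ be a gate whose parents compute nonzero functions. Take a nonempty
multiset of tickets for $f_v$, with intersection $J$ and total price $W$. Suppose
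that
\begin{equation}
\tag{$*$}\label{eq:star}
\text{no proper subset of the parents of $v$, with either bias, yields a function
in $J$.}
\end{equation}
Then each parent $u$ can be given one or more tickets for $f_u$, of total price
at most $W$ over all parents, with the following property. If the function of
each parent is replaced by any function lying in all of that parent's tickets,
then $v$ computes a function in $J$.
\end{lemma}

The proof, in Appendix~\ref{app:price}, goes through the possible values of
$f_v$.

\subsection{The Path Witness}

\begin{theorem}[Bounded path witness for three inputs]
\label{thm:witness}
Let $\alpha\le3$. For every network on an architecture $G$, some network on $G$
with the same output functions selects exactly the arcs of at most $126\omega$
input--output paths.
\end{theorem}

\begin{proof}
Regard all functions as functions of three variables. Among the networks with the
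given output functions, take one with the fewest selected arcs. Then both ends of
every selected arc compute nonzero functions, and its head reaches an output
along selected arcs, since otherwise the arc could be deselected. Each nonzero
non-input vertex is either a gate or copies its only parent.

The \emph{origin} of a nonzero vertex $u$ is the first gate or input met when we
walk backwards from $u$ through copying vertices; it may be $u$ itself. Each
selected arc $uv$ into a gate $v$ defines a \emph{wire} entering $v$, namely the
path from the origin of $u$ through $u$ to $v$. Each nonzero output $t$ defines
an \emph{output wire}, namely the possibly trivial path from the origin of $t$ to
$t$. A wire \emph{leaves} its first vertex and carries the function of that
vertex. Every selected arc lies on a wire, and at least one wire leaves every
gate.

Give each output wire the singleton ticket for its function. Then process the
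gates in reverse topological order. When we come to $v$, all wires leaving $v$
have tickets. Let $J_v$ be the intersection of these tickets. We apply
Lemma~\ref{lem:price} to them and put the new tickets on the wires entering $v$.

To do so we must verify \eqref{eq:star}. If it failed, we could retrain $v$ to
compute a function in $J_v$ with fewer selected arcs. Inputs and topologically
earlier gates would keep their functions. By induction in topological order,
every later gate $v'$ would compute a function in $J_{v'}$. Indeed, each wire
entering $v'$ would still carry a function lying in all of its tickets, so the
conclusion of Lemma~\ref{lem:price} for $v'$ applies. Hence the output wires
would respect their singleton tickets, and zero outputs, having no parents, would
remain zero. This contradicts the choice of the network.

Now every wire has a total price of at least $1$, and output wires have price at
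most $126$. At each gate, the entering wires together cost no more than the
leaving wires. Place $126$ pebbles on each output wire and move them backwards.
At a gate, collect the pebbles from all leaving wires and distribute all of them
over the entering wires, so that each wire receives at least its price. The
pebbles trace at most $126\omega$ input--output paths of selected arcs, and these
cover every wire.
\end{proof}

\subsection{The Algorithm}

\begin{theorem}[Upper bounds for three inputs]
\label{thm:alg}
For $\alpha\le3$, \QNNT{} can be solved in time $|I|^{O(\omega)}$, and it lies in
\XNLP{} parameterized by $\omega$.
\end{theorem}

\begin{proof}
A \emph{state} of a layer $V_h$, $h\ge1$, lists at most $126\omega$ distinct
vertices of $V_h$ and one of the eighteen functions for each. The only state of
$V_0$ lists the inputs with their variables. A state of $V_{h+1}$ \emph{follows}
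a state of $V_h$ if each of its vertices can obtain its listed function from some
set of listed in-neighbors and some bias. A state of $V_L$ determines
predictions, with unlisted outputs computing $0$. It is \emph{accepting} if these
err on at most $\ell$ examples.

A sequence of states, each following the previous one, defines a network in which
unlisted vertices have no parents. Conversely, the nonzero vertices of a network
from Theorem~\ref{thm:witness} form such a sequence, since each path meets each
layer once. So the answer is yes exactly when an accepting state is reachable.

A layer has at most $(18|V(G)|+1)^{126\omega}$ states, and whether one state
follows another can be tested in time $2^{O(\omega)}|I|^{O(1)}$. This gives the
deterministic bound. A nondeterministic algorithm guesses the states one after
another and stores two at a time, together with a parent set and some counters.
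This takes $O(\omega\log|I|)$ bits.
\end{proof}

\section{Two Inputs: The Exponent Must Grow}
\label{sec:two}

\begin{theorem}[Lower bounds for two inputs]
\label{thm:two}
For every fixed $\alpha\ge2$, both \QNNT{} and its bias-free variant are
\Wone-hard parameterized by $\omega$, even with two examples and $\ell=0$. Under
ETH, neither can be solved in time $f(\omega)|I|^{o(\omega/\log\omega)}$ for a
computable $f$.
\end{theorem}

\problembox{Partitioned Subgraph Isomorphism}
{a graph $H$ with $k$ edges and no isolated vertex, and a graph $F$ whose
vertices are partitioned into classes $F_u$, $u\in V(H)$.}
{Can one vertex be chosen from each class so that the choices from $F_u$ and
$F_v$ are adjacent whenever $uv\in E(H)$?}

This problem is \Wone-hard parameterized by $k$, as it contains
\textsc{Multicolored Clique} \citep{cygan}. Under ETH it has no algorithm with
running time $f(k)|V(F)|^{o(k/\log k)}$ \citep{marx}.

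\subsection{Selectors and Comparators}

Let $n=|V(F)|+|E(F)|$ and regard $V(F)$ as a subset of $[n]$. For each edge
$\varepsilon=uv$ of $H$, write the edges between $F_u$ and $F_v$ in a list of
length $n$, with repetitions. (If there is no such edge, the answer is no.) Let
$\varphi_{\varepsilon,u}(p)\in[n]$ be the endpoint in $F_u$ of the $p$th entry.

The two training inputs are $e_1=(1,0)$ and $e_2=(0,1)$. Pinning a vertex to a
function means prescribing the values of that function on them. Add a vertex $g$
with in-neighbors $s_1,s_2$, pinned to $x_1\lor x_2$. A \emph{track} consists of
an upper rail $\tau_1\to\dots\to\tau_{n+2}$, a lower rail
$\beta_1\to\dots\to\beta_{n+2}$, and all rungs $\tau_p\to\beta_p$. We use two
kinds of tracks.

\emph{Selectors.} For each $\varepsilon\in E(H)$, take a track and add the arc
$g\to\tau_1$ and the arcs $s_1\to\tau_{p+2}$ and $\tau_{p+2}\to\beta_p$ for
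$p\in[n]$. Pin $\beta_{n+2}$ to $x_1\lor x_2$. We write $\beta_p^\varepsilon$ for
the lower vertices of this track.

\emph{Comparators.} For each $u\in V(H)$, order the edges at $u$ cyclically. For
each such edge $\varepsilon$ and its successor $\varepsilon'$, take a new track
and add the arcs
\[
s_2\to\tau_1,\qquad
\beta_p^{\varepsilon}\to\tau_{\varphi_{\varepsilon,u}(p)+2},\qquad
\beta_p^{\varepsilon'}\to\beta_{\varphi_{\varepsilon',u}(p)}\qquad(p\in[n]).
\]
Pin $\beta_{n+2}$ to $x_2$. For each of the two rails, add a \emph{probe}: a
vertex pinned to $x_1$ whose in-neighbors are the vertices of that rail.

The result is a pinned DAG with proper data. It has $k$ selectors, $2k$
comparators, and $7k+1$ pins.

\subsection{W[1]-Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that a solution exists and uses entry $p_\varepsilon$ of the list of
$\varepsilon$. Set all biases to zero and let $g$ compute $x_1\lor x_2$. In the
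selector of $\varepsilon$, copy $g$ along the upper rail, across rung
$p_\varepsilon+1$, and along the lower rail. Also copy $x_1$ along
$s_1\to\tau_{p_\varepsilon+2}\to\beta_{p_\varepsilon}$. In a comparator for $u$,
let $q$ be the vertex chosen from $F_u$. Copy $x_2$ through the track across rung
$q+1$, and copy $x_1$ from the selectors to the probes through $\tau_{q+2}$ and
$\beta_q$. Paths carrying different functions are disjoint, so this bias-free
network fits the data.

Conversely, take a fitting network, with any biases. Call a vertex \emph{red} if
it separates $(e_1,e_2)$, and \emph{blocked} if it is active on $e_2$, that is,
if it separates $(e_2,\zero)$. No vertex is both. By Lemma~\ref{lem:sep}, a red
vertex ends a red path from $s_1$, and a blocked vertex ends a blocked path from
$s_2$.

We claim that every track has an index $r$ such that
\begin{equation}
\label{eq:blocked}
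\tau_1,\dots,\tau_r\quad\text{and}\quad\beta_r,\dots,\beta_{n+2}
\quad\text{are blocked.}
\end{equation}
In a selector, a blocked path to $\beta_{n+2}$ enters at $\tau_1$ and leaves the
upper rail at some $\tau_r$ for $\beta_r$ or $\beta_{r-2}$, which gives
\eqref{eq:blocked}. In a comparator, $\beta_{n+2}$ ends a path from $s_2$ of
vertices separating $(e_2,e_1)$. This path avoids $s_1$ and $g$, which are active
on $e_1$, and therefore avoids all selectors. So it enters at $\tau_1$ and
crosses some rung $r$, which proves the claim.

In a selector, at most one lower vertex is red. Indeed, if $\beta_p$ is red then
$p<r$, and a red path to it enters the lower rail at some $\beta_{p'}$ with
$p'\le p$. Since $\tau_{p'}$ is blocked, the path comes from $\tau_{p'+2}$. Thus
$p'+2>r$, which forces $p=r-1$.

Now consider the comparator for $u,\varepsilon,\varepsilon'$, with its index $r$.
Both probes are red, and by \eqref{eq:blocked} no red path uses a rung. So the
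upper probe is reached from a red vertex $\beta^\varepsilon_{p_\varepsilon}$ and
the lower probe from a red vertex $\beta^{\varepsilon'}_{p_{\varepsilon'}}$. By
the previous paragraph, the indices $p_\varepsilon,p_{\varepsilon'}\in[n]$ depend
only on the selectors. The vertices at which the two paths enter the comparator
are not blocked, so
\[
\varphi_{\varepsilon',u}(p_{\varepsilon'})<r<
\varphi_{\varepsilon,u}(p_\varepsilon)+2,
\qquad\text{and hence}\qquad
\varphi_{\varepsilon',u}(p_{\varepsilon'})\le
\varphi_{\varepsilon,u}(p_\varepsilon).
\]
Going around the cyclic order at $u$, all these values are equal. The edges
indexed by the $p_\varepsilon$ therefore agree on their endpoint in every class,
and they form a solution.

The construction takes polynomial time and has $\omega=7k+1$. Padding and
Lemma~\ref{lem:layer} give both lower bounds in both models.
\end{proof}

\citet{jiang} solve the case $\alpha=1$ in polynomial time for unbounded
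$\omega$. With Theorems~\ref{thm:main}, \ref{thm:alg}, and~\ref{thm:two}, this
covers every input dimension.

\begin{corollary}[Trichotomy]
Fix $\alpha$ and parameterize \QNNT{} by $\omega$. The problem is in
$\mathrm{P}$ if $\alpha=1$, is \Wone-hard and in \XNLP{} if $\alpha\in\{2,3\}$,
and is para-NP-hard if $\alpha\ge4$.
\end{corollary}

\section{Discussion and Open Problems}

Up to three inputs, the number of paths that a solution needs is linear in the
number of outputs. From four inputs on, fourteen outputs can enforce any number
of constraints. The ladder uses biases and incomparable examples, and by the
algorithms of \citet{jiang} it must use both unless $\mathrm{P}=\mathrm{NP}$. We
leave the following questions.
\begin{enumerate}[leftmargin=*]
\item \emph{The remaining dimensions.} The values $\alpha=4$ and $\omega=1$ in
Theorem~\ref{thm:main} are optimal, but we do not claim this for the accompanying
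constants $14$ and $12$. The finitely many pairs with $4\le\alpha\le11$ and
$\omega\le13$ are unclassified. Is $(4,1)$ NP-hard?
\item \emph{Two and three inputs.} Are these cases complete for \Wone{} or for
\XNLP? Can the factor $\log\omega$ between Theorems~\ref{thm:alg}
and~\ref{thm:two} be removed?
\item \emph{Signed weights.} Lemma~\ref{lem:sep} needs nonnegative weights. Is
there an analogue of the ladder for quantization domains with negative values?
\end{enumerate}

\section*{AI Use Statement}
This paper was written by an AI system. Its proofs do not rely on computation and
have not been machine-checked.

\begin{thebibliography}{99}

\bibitem[Amiri et~al.(2016)]{amiri}
S.~Akhoondian Amiri, S.~Kreutzer, D.~Marx, and R.~Rabinovich.
Routing with congestion in acyclic digraphs. arXiv:1605.01866, 2016.

\bibitem[Bodlaender et~al.(2024)]{xnlp}
H.~L. Bodlaender, C.~Groenland, J.~Nederlof, and C.~Swennenhuis.
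Parameterized problems complete for nondeterministic FPT time and logarithmic
space. \emph{Information and Computation}, 300, 2024.

\bibitem[Cygan et~al.(2015)]{cygan}
M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem[Fortune et~al.(1980)]{fhw}
S.~Fortune, J.~Hopcroft, and J.~Wyllie.
The directed subgraph homeomorphism problem.
\emph{Theoretical Computer Science}, 10(2):111--121, 1980.

\bibitem[Froese and Hertrich(2023)]{froese}
V.~Froese and C.~Hertrich.
Training neural networks is NP-hard in fixed dimension. In \emph{NeurIPS}, 2023.

\bibitem[Ganian et~al.(2026)]{ganian}
R.~Ganian, F.~Sommer, and M.~Sorge.
Tractability via low dimensionality: The parameterized complexity of training
quantized neural networks. In \emph{ICLR}, 2026.

\bibitem[Garey and Johnson(1979)]{gj}
M.~R. Garey and D.~S. Johnson.
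\emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem[Jiang et~al.(2026)]{jiang}
T.~Jiang, M.~Gao, and S.~Cai.
Hardness and tractability of binary quantized neural network training in low
dimensions. arXiv preprint, September 2026.

\bibitem[Karchmer and Wigderson(1990)]{kw}
M.~Karchmer and A.~Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
\emph{SIAM Journal on Discrete Mathematics}, 3(2):255--265, 1990.

\bibitem[Marx(2010)]{marx}
D.~Marx. Can you beat treewidth? \emph{Theory of Computing}, 6(1):85--112, 2010.

\bibitem[Slivkins(2010)]{slivkins}
A.~Slivkins.
Parameterized tractability of edge-disjoint paths on directed acyclic graphs.
\emph{SIAM Journal on Discrete Mathematics}, 24(1):146--157, 2010.

\end{thebibliography}

\appendix

\section{Proofs for the Hardness Reductions}
\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
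For each entry of the list of pins, add an output whose only in-neighbor is that
pin. These outputs are exactly the sinks. Put the sources in layer $0$, the other
vertices of $K$ in layers $1,2,\dots$ in topological order, and the outputs in
one further layer. Subdivide every arc that skips layers. This gives an
architecture $G$ of polynomial size.

A network on $K$ extends to $G$ by letting the new vertices copy. Conversely,
take a network on $G$ that fits proper data. Every new vertex has one
in-neighbor, so it copies that vertex or computes $0$. Select an arc of $K$ if
all arcs of its subdivided path are selected and all inner vertices have bias
zero, and keep the biases. Every vertex of $K$ then computes the same function as
in $G$. No output computes $0$, because the data are proper, so each output
copies its pin. Both translations preserve bias-freeness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mux}]
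Name the pins $t_{j,r}$ and the label coordinates $y_{j,r}$, for $j\in[\omega]$
and $r\in[k]$. Add inputs $z_1,\dots,z_k$, vertices $q_{j,r}$ with
$\Nin(q_{j,r})=\{t_{j,r},z_r\}$, and vertices $t_j$ with
$\Nin(t_j)=\{q_{j,1},\dots,q_{j,k}\}$. The new pins are $t_1,\dots,t_\omega$.
For every old example $(x,y)$ and every $r\in[k]$, the new data contain
\[
(x,e_r)\mapsto(y_{1,r},\dots,y_{\omega,r}),\qquad
(\one,e_r)\mapsto\one,\qquad(\zero,e_r)\mapsto\zero,\qquad
(\one,\zero)\mapsto\zero .
\]
These data are proper.

Suppose the old data are fitted. Each $t_{j,r}$ computes a nonzero monotone
function, so it is active on $\one$, and it is inactive on $\zero$. Making each
$q_{j,r}$ a conjunction and each $t_j$ a disjunction fits the new data.

Suppose the new data are fitted. For all $j$ and $r$, the pin $t_j$ separates
$((\one,e_r),(\one,\zero))$, and $q_{j,r}$ is its only in-neighbor that can
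depend on $z_r$. By Lemma~\ref{lem:sep}, $q_{j,r}$ separates this pair and both
arcs of $z_r\to q_{j,r}\to t_j$ are selected. The function of $q_{j,r}$ is
monotone and depends only on $x$ and $z_r$, so it vanishes whenever $z_r=0$.
Hence $q_{j,r}$ is the only parent of $t_j$ that can be active on an input
$(x,e_r)$. As $t_j$ is active on $(\one,e_r)$, it has bias $0$ and agrees with
$q_{j,r}$ on all such inputs. In particular $q_{j,r}$ is inactive on
$(\zero,e_r)$ although its parent $z_r$ is active, so it has bias $1$. Being
nonzero, it is the conjunction of $t_{j,r}$ and $z_r$. Therefore
$f_{t_{j,r}}(x)=f_{t_j}(x,e_r)=y_{j,r}$ for every old example.
\end{proof}

\section{Proof of the Price Lemma}
\label{app:price}

We prove Lemma~\ref{lem:price}. A parent is denoted by the function it computes.
Let $\bar e_i=\one-e_i$. The eighteen functions are determined by their values on
the six points $e_i,\bar e_i$, among which they are active on the following:
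\[
\begin{array}{llll}
\bot:\ \text{none}, & c_i:\ \bar e_i, & x_i^-:\ \bar e_j,\bar e_k, &
x_i:\ e_i,\bar e_j,\bar e_k,\\[2pt]
M:\ \bar e_1,\bar e_2,\bar e_3,\quad & x_i^+:\ \bar e_1,\bar e_2,\bar e_3,e_i,\quad &
d_i:\ \bar e_1,\bar e_2,\bar e_3,e_j,e_k,\quad & \top:\ \text{all six}.
\end{array}
\]
We use four general remarks.

\emph{Finding parents.} Let $c$ be a conjunction and $d$ a disjunction of one or
more variables. If $f_v\in[c,d]$, then some parent lies in $[c,d]$. This is
Lemma~\ref{lem:sep} for the least true point of $c$ and the greatest false point
of $d$.

\emph{Identifying the gate.} By \eqref{eq:star}, no parent lies in $J$, and in
particular none equals $f_v$. If some set of parents with some bias yields $f_v$,
then these are all the parents and this is the bias of $v$. For the last claim,
note that if both biases gave $f_v$, any one parent could be dropped from the
disjunction.

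\emph{Variables.} A parent that computes a variable always receives just its
singleton ticket, of price $1$, in place of any ticket named for it below. We
call a choice of tickets \emph{exact} if all replacements that it allows leave
$f_v$ unchanged. Since $v$ is monotone in its parents, it is enough to check the
lower ends and the upper ends of the tickets.

\emph{Duality.} The map $f(x)\mapsto1-f(\one-x)$ reverses the order, exchanges
$c_i$ with $d_i$ and $x_i^-$ with $x_i^+$, and fixes $M$ and the variables. It
preserves Table~\ref{tab:prices}. It exchanges the two-parent gates $\land$ and
$\lor$ and preserves the three-parent gate $\Maj$ of bias $1$. Other gates need
not have duals, and we invoke duality only for these three.

\subsection{Variables, Bottom, and Top}

If $f_v=x_i$, some parent lies in $[x_i,x_i]$, which is impossible.

If $f_v=\bot$, the bias is $1$, since otherwise every parent would equal $\bot$.
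The conjunction of any two parents is then nonzero and at most $\bot$, so there
are exactly two parents. Neither is $\bot$, and hence neither is $\top$. If
$f_v=\top$, choose for each $i$ a parent active on $e_i$. Their disjunction is
$\top$, so there are at most three parents, and none is $\bot$ or $\top$. In both
cases singleton tickets cost at most $3\cdot42=126\le W$.

\subsection{The Functions \texorpdfstring{$c_k$ and $d_k$}{c and d}}

By duality assume $f_v=c_k$. There are parents
$p\in[c_k,x_i]=\{c_k,x_i^-,x_i\}$ and $q\in[c_k,x_j]=\{c_k,x_j^-,x_j\}$, neither
equal to $c_k$. The gate is $p\land q$. Give $p$ the ticket $[c_k,x_i]$ and $q$
the ticket $[c_k,x_j]$. This is exact and costs at most $20$.

If $W<20$, then $J$ is a single ticket, and it contains neither $p$ nor $q$. Up
to exchanging $i$ and $j$, it is one of $[c_k,x_i]$, $[c_k,x_i^-]$, $[c_k,d_i]$,
$[c_k,M]$. The first contains $p$ and is excluded. The second forces $p=x_i$, so
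our tickets cost at most $11=W$. The last two contain $x_i^-$ and $x_j^-$, so
both parents are variables and our tickets cost $2$.

\subsection{The Functions \texorpdfstring{$x_i^-$ and $x_i^+$}{x- and x+}}

Let $f_v=x_i^-$. We show that, up to exchanging $j$ and $k$, the gate has one of
three forms:
\[
\text{(a) } c_j\lor c_k;\qquad
\text{(b) } x_i\land w\ \text{ with }w\in[M,d_i];\qquad
\text{(c) } \Maj(x_i,c_j,q)\ \text{ with }q\in[c_k,x_j].
\]
There are parents in $[c_j,x_i]$ and in $[c_k,x_i]$. If no parent is $x_i$, they
are $c_j$ and $c_k$, giving (a). So let $x_i$ be a parent. There are also parents
$p\in[c_j,d_i]$ and $q\in[c_k,d_i]$. If one of them is at least $x_i^-$, it lies
in $[x_i^-,d_i]\setminus\{x_i^-\}=[M,d_i]$, giving (b). Otherwise $p$ is inactive
on $\bar e_k$ and $q$ is inactive on $\bar e_j$, so $p\in\{c_j,x_k^-,x_k\}$ and
$q\in\{c_k,x_j^-,x_j\}$. If $p=c_j$ or $q=c_k$, we get (c). The
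\emph{remaining case} $p\ne c_j$, $q\ne c_k$ cannot occur, because two parents
would be active on $\bar e_i$, where $v$ is inactive.

\emph{Suppose $W\ge22$.} The following tickets are exact and cost at most $22$,
including the ticket of the parent $x_i$.
\begin{itemize}[nosep,leftmargin=*]
\item In (a), give $[c_j,x_i^-]$ to $c_j$ and $[c_k,x_i^-]$ to $c_k$.
\item In (b), give $w$ the ticket $[x_i^-,d_i]$ if $w=M$, and $[M,d_i]$
otherwise.
\item In (c), give $[c_j,x_i^-]$ to $c_j$ and $[c_k,x_j]$ to $q$. Here
$\Maj(x_i,c_j,c_k)=\Maj(x_i,x_i^-,x_j)=x_i^-$.
\end{itemize}

\smallskip
\emph{Suppose $W<22$.} Tickets for $x_i^-$ cost $10$, $12$, $13$, or $42$, so we
were given either two tickets of price $10$ or a single ticket.

Two tickets of price $10$ both contain $[x_i^-,x_i]$. Then $x_i$ is not a parent,
and the form is (a). The tickets $[c_j,x_i]$ and $[c_k,x_i]$ cost $20=W$ and keep
the function of $v$ in $[x_i^-,x_i]\subseteq J$.

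A single ticket has lower end $c_j$ or $c_k$. In forms (a) and (c), proper
subsets of the parents yield both of these functions; in (c) we use
$x_i\land q=c_k$. So by \eqref{eq:star} the form is (b). By symmetry let the
lower end be $c_k$. The tickets $[c_k,x_i]$ and $[c_k,d_j]$ contain the parent
$x_i$, and $[c_k,d_i]$ contains the parent $w$. Hence $J=[c_k,M]$, $W=13$, and
$w\ne M$. Give $w$ the ticket $[c_k,d_i]$. The total price is $1+12=W$, and the
function of $v$ stays in $[c_k,x_i^-]\subseteq J$.

\smallskip
For $f_v=x_i^+$, everything dualizes except the exclusion of the remaining case.
In that case $x_i$, $p\in\{x_k,x_k^+\}$, and $q\in\{x_j,x_j^+\}$ are parents. As
$q$ is active on $e_j$ and $v$ is not, the bias is $1$. So a fourth parent is
active on $e_i$. It must be inactive on $e_j$ and $e_k$, where $q$ and $p$
respectively are active, and it differs from $x_i^+$. It is therefore a second
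copy of $x_i$. These four parents yield $x_i\lor(p\land q)=x_i^+$, so there are
no others.

The tickets $[x_k,d_j]$ for $p$ and $[x_j,d_k]$ for $q$ are exact, and the total
price is at most $22$. Moreover $W\ge22$. Indeed, two tickets of price $10$ would
both contain the parent $x_i$, and a single ticket of price below $22$ would
contain $d_j=x_i\lor p$ or $d_k=x_i\lor q$, contrary to \eqref{eq:star}.

\subsection{The Majority Function}

Let $f_v=M$.

\emph{Suppose $W<42$.} Then $J$ is one ticket of price $21$, and by duality
$J=[x_i^-,d_i]$. There are parents $p\in[c_j,d_i]$ and $q\in[c_k,d_i]$. Neither
lies in $J$, so as above $p\in[c_j,x_k]$ and $q\in[c_k,x_j]$. Since
$p\lor q\in J$, these are the only parents, and since $p\land q\le c_i$, the gate
is $p\lor q$. The tickets $[c_j,x_k]$ and $[c_k,x_j]$ cost at most $20$ and keep
the function of $v$ in $[c_j\lor c_k,\,x_k\lor x_j]=J$.

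\emph{Suppose $W\ge42$.} We give exact tickets of total price at most $40$. Every
parent is a variable, or \emph{low} (less than $M$), or \emph{high} (greater than
$M$).

If each $\bar e_k$ activates a low parent, choose one such parent for each $k$
and give it $[c_k,M]$. The gate is the disjunction of the chosen parents. The
tickets are exact and cost $39$.

Otherwise some $\bar e_k$ activates no low parent. Then the bias is $1$, because
with bias $0$ all parents would be low. So each of $\bar e_1,\bar e_2,\bar e_3$
activates at least two parents, and each of $e_1,e_2,e_3$ activates at most one.
Tickets that preserve these two properties are exact. There are three cases.
\begin{itemize}[leftmargin=*]
\item \emph{At least two high parents.} The conjunction of two of them is $M$, so
they are the only parents. For each $m\in[3]$, give $[M,d_m]$ to one that is
inactive on $e_m$. Each of the two is active on some $e_m$, so each receives a
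ticket and neither is $\top$. The price is $39$.

\item \emph{Exactly one high parent $r$.} The point $\bar e_k$ activates a
further parent, which must be a variable, say $x_i$. Then $r$ is inactive on
$e_i$, so $r\ne\top$. The point $\bar e_i$ activates a parent $s\ne r$, which is
low or a variable. Now $\Maj(r,x_i,s)=M$, so these are all the parents. Give $r$
the ticket $[M,d_m]$ for each of the at most two points $e_m$ on which it is
inactive, and give $s$ the ticket $[c_i,M]$. The price is at most
$26+1+13=40$.

\item \emph{No high parent.} The point $\bar e_k$ activates two variables. They
are different, since no unit vector activates two parents, so they are $x_i$ and
$x_j$. The point $\bar e_i$ activates a further parent $s$, and $\bar e_j$
activates a further parent $s'$, possibly the same one. With bias $1$, these
three or four parents yield $M$, so there are no others. Give $[c_i,M]$ to $s$
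and $[c_j,M]$ to $s'$. The price is at most $2+26=28$.
\end{itemize}
This covers all eighteen functions and proves Lemma~\ref{lem:price}. \qed

\end{document}
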